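# MINIMAX RATES IN FIXED DESIGN REGRESSION WITH m-END ERRORS OF GIVEN MARGINAL LAW

Claude

*Autonomous unpublished manuscript*

*Abstract.* We determine the minimax rates of $r$-th mean convergence, at a point and in the uniform norm, for a Hölder regression function observed on an equidistant design with $m$-extended negatively dependent ($m$-END) errors. The joint law of the errors is unknown. Their common density is known and has finitely many monotone pieces; it may be discontinuous or unbounded and needs no moments. The rates are given by an explicit functional of the error law, which replaces the Hellinger distance of the independent theory. The integer $m$ and the dominating constant $M$ may grow, provided $m\log(eM)=o(n)$. For smoothness at most one, we exhibit densities with an interior jump or pole for which negative dependence, already with $m=M=1$, makes the optimal rate polynomially slower than under independence.

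*Mathematics subject classification (2010):* 62G08, 62C20, 60E15.

*Keywords and phrases:* $m$-END random variables, fixed design regression, minimax rate, irregular errors.

## 1. Introduction

We begin with the two dependence notions used in this paper.

DEFINITION 1.1. Random variables $X_1,\dots,X_n$ are extended negatively dependent (END) with constant $M\ge1$ if, for all real $x_1,\dots,x_n$,
$$P\Big(\bigcap_i\{X_i>x_i\}\Big)\le M\prod_iP(X_i>x_i),\qquad P\Big(\bigcap_i\{X_i\le x_i\}\Big)\le M\prod_iP(X_i\le x_i).$$
If $M=1$, they are negatively orthant dependent (NOD).

DEFINITION 1.2. A sequence is $m$-END with constant $M$ if every finite subfamily whose indices are pairwise at least $m$ apart is END with constant $M$.

These notions are due to Liu (2009) and Wang et al. (2016), respectively. Many inequalities for independent variables extend to them with different constants; see, for instance, Shen (2011).

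Consider the model
$$Y_i=g(i/n)+\varepsilon_i,\qquad i=1,\dots,n.\tag{1.1}$$
Consistency of weighted estimators $\sum_iW_{ni}(x)Y_i$ was studied by Georgiev (1988) for independent errors, by Liang and Jing (2005) for negatively associated errors, and by Shen (2016) for END errors. Xu et al. (2018) proved mean consistency and uniform mean consistency for $m$-END errors, and applied this to the nearest neighbor estimator. These results concern particular estimators. They leave open how accurately $g$ can be estimated, and whether negative dependence loses any information.

For independent errors, optimal rates are governed by the Hellinger distance between translates of the error law; see Le Cam (1973) and Ibragimov and Has'minskii (1981). Regular errors give the rates of Stone (1982). Singular densities permit faster rates, as Müller and Wefelmeyer (2010) and Jirak et al. (2014) showed for singularities at an end of the support. Hall and Hart (1990) and Yang (2001) studied optimal rates under long-range dependence. We know of no corresponding published theory for END errors.

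Our aim is to supply one. Let $F$ be the continuous common distribution function of the errors. For $j\ge1$ and $t>0$, let $\kappa_j(t)$ be the largest $F$-probability (as a supremum) of an interval of length at most $t$ contained in one of the tails $\{F\le2^{-j}\}$ and $\{F\ge1-2^{-j}\}$. Put
$$D(t)=\sum_{j\ge1}2^j\kappa_j(t)^2.\tag{1.2}$$
Each $\kappa_j$ is positive, nondecreasing, subadditive and at most $2^{-j}$, and $\kappa_j(0+)=0$. Hence $D$ is positive, continuous and nondecreasing, $D\le1$, and $D(0+)=0$.

We say that $F$ has *$k$ monotone pieces* if it has a density that is monotone on each of the $k$ open intervals cut out by some $k-1$ points. Unimodal densities have two. For such $F$, Hölder smoothness $\beta$ and $m\log(eM)=o(n)$, we prove that the pointwise minimax rate is the solution $\delta$ of
$$n\,\delta^{1/\beta}D(\delta)=m\log(eM).$$
For the uniform norm, $\log(eM)$ is replaced by $\log(eM/\delta)$. The risk is the worst case over all $m$-END joint laws with constant $M$ and marginals $F$.

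The main difficulty is the lower bound. It requires two exactly NOD laws, with exactly prescribed marginals, which share a substantial common part even when the corresponding product laws are almost singular. They are constructed in Lemma 2.4, starting from the stratified sampling of McKay et al. (1979).

The upper bound inverts monotone tests, an idea of Huber (1968), and combines scales by the method of Lepski (1990). For independent data, Feng et al. (2024) determined the efficiency lost by choosing a monotone score. In our setting, no estimator has a better rate than those built from monotone scores. The reductions of estimation to testing are standard; see Tsybakov (2009).

We write $u\wedge v=\min(u,v)$, and $\bar u=u\wedge(1-u)$ for $u\in[0,1]$. A law on $\mathbb R$ is identified with its distribution function, and $P^{-1}$ is its quantile function. The mass of the minimum of two measures is $\|\mu\wedge\mu'\|$. Positive constants $c,C$ may change from line to line. Section 2 contains the lemmas, Section 3 the main results, and Section 4 their proofs.

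## 2. Some lemmas

The first two lemmas serve the upper bounds. In both, $X_1,\dots,X_N$ are $m$-END with constant $M$ and have the common continuous law $F$.

LEMMA 2.1. *If $\varphi$ is bounded and monotone, then*
$$P\Big(\sum_i\varphi(X_i)\ge0\Big)\le M\big(Ee^{\varphi(X_1)}\big)^{N/m}.$$

*Proof.* Write $e^{\varphi(x)}=\int_0^\infty I(e^{\varphi(x)}>s)\,ds$ and use Definition 1.1. For each residue class $A$ modulo $m$ this gives $E\prod_{i\in A}e^{\varphi(X_i)}\le M(Ee^{\varphi(X_1)})^{|A|}$. Apply Markov's inequality to $\exp(m^{-1}\sum_i\varphi(X_i))$, and then Hölder's inequality to the $m$ classes. □

LEMMA 2.2. *For every $t>0$ there is a coordinatewise nondecreasing $T:\mathbb R^N\to\mathbb R$, depending only on $F,t,N$, such that $T(y_1+a,\dots,y_N+a)=T(y)+a$ for all $a$, and*
$$P(|T(X)|>t)\le2M\exp\big(-2^{-12}ND(t)/m\big).$$

*Proof.* Define $\kappa_j^+$ like $\kappa_j$, using the upper tail only. After a reflection we may assume $\sum_j2^j\kappa_j^+(t)^2\ge D(t)/2$. Choose $(y_j,y_j+t]$ in the $j$-th upper tail with probability $q_j\ge\kappa_j^+(t)/2$, and put $w_j=2^jq_j\in(0,1]$.

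Let $j_1=1$, and let $j_{s+1}$ be the first $j>j_s$ with $w_j\ge2w_{j_s}$. This produces a finite set $\mathcal J$. Put
$$\psi(x)=\sum_{j\in\mathcal J}w_jI(x>y_j),\qquad G=E\psi(X_1)-E\psi(X_1-t)=\sum_{j\in\mathcal J}2^{-j}w_j^2.$$
From $j_s$ up to the next selected index, $w_j<2w_{j_s}$. Therefore
$$G\ge\tfrac18\sum_{j\ge1}2^{-j}w_j^2\ge D(t)/64.$$
The selected weights grow geometrically, so $\psi(x)\le2\max_{j\in\mathcal J}w_jI(x>y_j)\le2$. Consequently
$$E\psi^2(X_1-t)\le E\psi^2(X_1)\le4G.$$

Set $a_0=E\psi(X_1)-G/2$, which lies in $(0,\sup\psi)$, and
$$T(y)=\sup\Big\{\theta:\sum_i\psi(y_i-\theta)\ge Na_0\Big\}.$$
This function is finite, monotone and equivariant. Let $\varphi$ be either $(\psi(\cdot-t)-a_0)/16$ or $(a_0-\psi)/16$. The inequality $e^z\le1+z+z^2$ for $z\le1$ gives
$$Ee^{\varphi(X_1)}\le e^{-G/32+4G/256}=e^{-G/64}.$$
By Lemma 2.1, each of the events $\{T(X)>t\}$ and $\{T(X)<0\}$ has probability at most $Me^{-NG/(64m)}$. □

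We turn to the lower bounds. Let $S\ge N$ be an integer and divide $(0,1)$ into $S$ equal cells. Draw $N$ cells uniformly without replacement, and place $U_i$ uniformly and independently in the $i$-th cell drawn. Each $U_i$ is uniform on $(0,1)$. The negative dependence of sampling without replacement is classical (Joag-Dev and Proschan, 1983). We need a quantitative form.

LEMMA 2.3. *Let $u_i\in[0,1]$, $o_i=u_i/(1-u_i)$ and $A\subset\{i:\bar u_i\ge1/S\}$. Then*
$$P(U_i>u_i\text{ for all }i)\le\prod_i(1-u_i)\exp\Big(-\frac1{4S}\sum_{i<i',\ i,i'\in A}o_i\wedge o_{i'}\Big).$$

*Proof.* Suppose first that the $u_i$ are multiples of $1/S$, ordered so that $1>u_1\ge u_2\ge\cdots$. The probability equals
$$\prod_i\frac{(S(1-u_i)-i+1)^+}{S-i+1}=\prod_i(1-u_i)\Big(1-\frac{(i-1)o_i}{S-i+1}\Big)^+\le\prod_i(1-u_i)\exp\Big(-\frac1S\sum_{i<i'}o_i\wedge o_{i'}\Big).$$
If some $u_i=1$, the probability is zero.

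In general, condition on the positions within the cells. This replaces the $u_i$ by independent roundings $u_i^*$ to adjacent multiples of $1/S$, with $Eu_i^*=u_i$. For $i\in A$ we have $u_i^*\ge u_i/2$ and $1-u_i^*\le2(1-u_i)$, so the odds of $u_i^*$ are at least $o_i/4$. Apply the first bound and average. □

The next lemma is the central construction. It shows that an NOD law with marginals $P_i$ can contain, with probability $1/8$, a sample determined by other laws $R_i$. Closeness of $R_i$ to $P_i$ is required only on half-lines.

LEMMA 2.4. *Let a finite index set be partitioned into at most $N$ classes, called runs. Let $P_i,R_i$ be continuous laws with $R_i\le2P_i$ as measures. Suppose that $b_1\ge b_2\ge\cdots>0$ satisfy $N\sum_j2^jb_j^2\le c_0:=10^{-7}$, and that*
$$|R_i(E)-P_i(E)|\le b_j\quad\text{for every half-line }E\text{ with }P_i(E)\le2^{-j}.$$
*Then there is a law $\mu$ with marginals $P_i$ such that:*

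*(a) any coordinates from distinct runs are NOD under $\mu$;*

*(b) $\mu\ge\nu/8$, where the probability law $\nu$ depends only on $N$, the runs and the $R_i$.*

*Proof.* Let $S$ be the power of two with $64N\le S<128N$, and put $\rho=1/24$. We perturb the $P_i$ randomly in two ways. The first perturbation produces $\nu$. The second cancels the positive correlations that the first creates between distant quantiles.

*Step 1: the first perturbation.* Write $u=P_i(x)$. If $2^{-j-1}<\bar u\le2^{-j}$, then
$$|R_i(x)-P_i(x)|\le b_j\le16(c_0\bar u/S)^{1/2}.\tag{2.1}$$
Put $w(u)=\frac12(\bar u-4/S)^+$, and let $\Gamma_i(x)$ be $R_i(x)-P_i(x)$ truncated to $[-w(u),w(u)]$.

The functions $u\pm w(u)$ are nondecreasing, and both $R_i$ and $2P_i-R_i$ are distribution functions. Thus each of $P_i\pm\Gamma_i$ is a pointwise median of three distribution functions, hence a distribution function. By (2.1), the truncation has no effect when $\bar u\ge8/S$. Since $w(8/S)=2/S$, it follows that
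$$(P_i+\Gamma_i)^{-1}=R_i^{-1}\quad\text{on }(10/S,\,1-10/S).\tag{2.2}$$

*Step 2: the second perturbation.* Call $a\in(0,1)$ a node if $\bar a=2^{-j}\ge4/S$ for an integer $j=j(a)\ge1$. Let $\lambda_a$ be the continuous function that is one at $a$, zero at the other nodes and on $\{\bar u\le2/S\}$, and linear in between. With $b_0=b_1$, put
$$\sigma_a=(\bar a/S)^{1/2},\qquad\alpha_a=\frac{b_{j(a)-1}}{\tau\sigma_a},$$
where $\tau>0$ is chosen so that $\sum_a\alpha_a^2=1$. Then
$$\tau^2\le6S\sum_j2^jb_j^2\le768c_0\le\rho^2/8.\tag{2.3}$$
Since the $b_j$ decrease and $\Gamma_i(x)=0$ for $\bar u\le4/S$, (2.1) gives
$$|\Gamma_i(x)|\le\tau\sum_a\lambda_a(u)\sigma_a\alpha_a.\tag{2.4}$$

Choose signs $\eta=(\eta_a)$ whose density with respect to independent fair signs is
$$\frac{1+\cos(\sum_a\alpha_a\eta_a)}{1+\prod_a\cos\alpha_a}.$$
This density is symmetric and at most $2$. For $a\ne a'$,
$$E\eta_a\eta_{a'}=-\frac{\sin\alpha_a\sin\alpha_{a'}\prod_{b\ne a,a'}\cos\alpha_b}{1+\prod_b\cos\alpha_b}\le-\frac{\alpha_a\alpha_{a'}}8.\tag{2.5}$$
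Here we used $\sin z\ge0.8z$ on $[0,1]$ and $\prod_b\cos\alpha_b\ge1-\frac12\sum_b\alpha_b^2=\frac12$.

Put $\zeta(u)=\rho\sum_a\lambda_a(u)\sigma_a\eta_a$. Its slopes are at most $2\rho$ in absolute value, and it vanishes for $\bar u\le2/S$. Hence $P_i+\zeta\circ P_i$ is a distribution function.

*Step 3: the law $\mu$.* Choose the entire family $(\Delta_i)$ to be $(\Gamma_i)$, $(-\Gamma_i)$ or $(\zeta\circ P_i)$, with probabilities $\frac14,\frac14,\frac12$. Independently take $U_1,\dots,U_N$ as in Lemma 2.3. Let $\mu$ be the law of
$$X_i=(P_i+\Delta_i)^{-1}(U_{\pi(i)}),$$
where $\pi(i)$ is the number of the run containing $i$. The family $(\Delta_i)$ is symmetric in distribution, so $X_i$ has law $P_i$.

All the $U$'s lie in $(10/S,1-10/S)$ with probability at least $1-20N/S\ge\frac12$. Let $\nu$ be the law of $(R_i^{-1}(U_{\pi(i)}))_i$ conditional on this event. Then (2.2) proves (b).

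*Step 4: the orthant inequalities.* Fix coordinates from distinct runs and thresholds $x_i$, and put $u_i=P_i(x_i)$. If $\bar u_i\le2/S$, then $\Delta_i(x_i)=0$. Relabel the remaining coordinates $1,\dots,p$ so that their odds satisfy $o_1\ge\dots\ge o_p$. If $p=0$, the upper orthant inequality follows from Lemma 2.3. Otherwise set
$$Z_i=-\frac{\Delta_i(x_i)}{1-u_i},\qquad Z=\sum_{i=2}^pZ_i,\qquad H=\frac1S\sum_{i=2}^p(i-1)o_i.$$

We have $|\Delta_i(x_i)|\le\bar u_i/2$. So, for $i\le p$, we have $|Z_i|\le\frac12$, and the threshold $u_i+\Delta_i(x_i)$ lies in $[1/S,1-1/S]$ and has odds at least $o_i/3$. Conditioning on $(\Delta_i)$ and applying Lemma 2.3 gives
$$P(X_i>x_i\text{ for all chosen }i)\le\prod_i(1-u_i)\cdot e^{-H/12}\,E\big[(1+Z_1)e^Z\big].\tag{2.6}$$

Define vectors indexed by the nodes by $v_i(a)=\lambda_a(u_i)\sigma_a/(1-u_i)$, and let $v=\sum_{i=2}^pv_i$. If $\lambda_a(u_i)>0$, then $\bar a\le4u_i(1-u_i)$, so $v_i(a)\le2\lambda_a(u_i)(o_i/S)^{1/2}$. Two points at which the same $\lambda_a$ is positive have odds within a factor $9$. Therefore $\langle v_i,v_{i'}\rangle\le12(o_i\wedge o_{i'})/S$, and summation yields
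$$\langle v_1,v\rangle\le12H,\qquad|v|^2\le24H.\tag{2.7}$$

Under the first perturbation, $|Z_i|\le\tau\langle v_i,\alpha\rangle$ by (2.4). Under the second, $Z_i=-\rho\langle v_i,\eta\rangle$. By (2.5),
$$EZ_1Z\le\frac{\tau^2}2\langle v_1,\alpha\rangle\langle v,\alpha\rangle+\frac{\rho^2}2\Big(\langle v_1,v\rangle-\frac18\sum_{a\ne a'}v_1(a)v(a')\alpha_a\alpha_{a'}\Big)\le\rho^2\langle v_1,v\rangle.$$
In the last step, the terms with $a\ne a'$ have a nonpositive total by (2.3).

Under the first perturbation $|Z|\le\rho|v|$, and under the second the density of $\eta$ is at most $2$. Hence
$$E(\cosh Z-1)\le2\big(e^{\rho^2|v|^2/2}-1\big).$$
By symmetry, $E[(1+Z_1)e^Z]=E\cosh Z+EZ_1\sinh Z$. Using $|\sinh z-z|\le\cosh z-1$, $|Z_1|\le\frac12$ and (2.7), we obtain
$$E\big[(1+Z_1)e^Z\big]\le1+\rho^2\langle v_1,v\rangle+3\big(e^{\rho^2|v|^2/2}-1\big)\le e^{48\rho^2H}=e^{H/12}.$$
With (2.6), this is the upper orthant inequality with constant one.

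The law of $(U_i)$ and the set of nodes are invariant under $u\mapsto1-u$. The same argument with $1-u_i$ and $-\Delta_i$ therefore gives the lower orthant inequality. □

We now apply this to translates of $F$.

LEMMA 2.5. *Suppose that $F$ has $k$ monotone pieces. There is $c_1>0$, depending only on $k$, with the following property. Let $d_1,\dots,d_s\in[0,t]$, and let $J\ge1$ be an integer with*
$$\Big(\frac s{mJ}+1\Big)D(t)\le c_1.\tag{2.8}$$
*Then there are $m$-END laws $\mu_0,\mu_1$ on $\mathbb R^s$, with marginals $F$ and $F(\cdot-d_i)$ respectively, having whichever of the following properties we prescribe:*

*(a) their constant is $1$, and $\|\mu_0\wedge\mu_1\|\ge8^{-J}$;*

*(b) their constant is $8^J$ (or $1$ if $J=1$), and $\|\mu_0\wedge\mu_1\|\ge1/8$.*

*Proof.* Let $P=F$ and $P'=F(\cdot-d)$ with $|d|\le t$, and let $E$ be a half-line with $P(E)\le2^{-j}$. We claim that
$$(P-P')^+(E)\le2k\kappa_j(t).\tag{2.9}$$
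The points $x$ and $x-d$ lie in the same monotone piece unless $x$ belongs to one of $k-1$ intervals of length $|d|$. Each of these contributes at most $\kappa_j(t)$ to (2.9). The rest of $E$ consists of at most $k$ intervals $B$, on each of which the difference of the densities has constant sign. For these,
$$(P-P')^+(B)=\big(P(B)-P(B-d)\big)^+\le P\big(B\setminus(B-d)\big)\le\kappa_j(t).$$
This proves (2.9).

Splitting at a median gives $z:=(P-P')^+(\mathbb R)\le4k\kappa_1(t)$, which is at most $\frac12$ if $c_1$ is small. Put $R=(P\wedge P')/(1-z)$. Then $R\le2P$ and $R-P=(zP-(P-P')^+)/(1-z)$. Thus
$$|R(E)-P(E)|\le b_j:=8k\kappa_1(t)2^{-j}+4k\kappa_j(t),\qquad\sum_j2^jb_j^2\le96k^2D(t).$$
The same bounds hold with $P'$ in place of $P$, for the same $R$. Taking $d=d_i$ defines $R_i$.

Split $1,\dots,s$ into consecutive runs of length $m$, the last possibly shorter. Distribute the runs among at most $J$ groups of at most $N=\lceil s/(mJ)\rceil$ runs each. If $96k^2c_1\le c_0$, Lemma 2.4 applies to every group $G$ under either set of marginals. It gives laws
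$$\mu_{\sigma,G}=\tfrac18\nu_G+\tfrac78\mu'_{\sigma,G},\qquad\sigma=0,1,$$
where $\mu'_{\sigma,G}$ is a probability law and $\nu_G$ does not depend on $\sigma$.

Indices at least $m$ apart belong to distinct runs. Hence the products $\bigotimes_G\mu_{\sigma,G}$ satisfy (a). For (b), take
$$\mu_\sigma=\tfrac18\bigotimes_G\nu_G+\tfrac78\bigotimes_G\mu'_{\sigma,G}.$$
This law has the required marginals. It is bounded above by $8^J\bigotimes_G\mu_{\sigma,G}$, and it equals that product law when $J=1$. □

## 3. Main results

Fix $\beta,r>0$ and let $\ell=\lceil\beta\rceil-1$. Let $\Sigma_\beta$ consist of the functions on $[0,1]$ with $|g|\le1$ and $|g^{(\ell)}(x)-g^{(\ell)}(y)|\le|x-y|^{\beta-\ell}$. Let $\mathcal E_n$ be the set of laws of $(\varepsilon_1,\dots,\varepsilon_n)$ that are $m$-END with constant $M$ and have all marginals equal to $F$. Estimators may depend on $F,\beta,m,M$, but not on the member of $\mathcal E_n$. We use the following hypotheses.

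$(H_1)$ $F$ is continuous and does not depend on $n$.

$(H_2)$ $m=m_n\ge1$ and $M=M_n\ge1$ satisfy $m\log(eM)=o(n)$.

$(H_3)$ $F$ has $k$ monotone pieces.

Put $\Lambda(t)=nt^{1/\beta}D(t)/m$. Under $(H_1)$ and $(H_2)$, the equations
$$\Lambda(\delta_n)=\log(eM),\qquad\Lambda(\delta_n^*)=\log(eM/\delta_n^*)\tag{3.1}$$
have unique solutions in $(0,1)$ for large $n$, and both solutions tend to zero.

THEOREM 3.1. *Assume $(H_1)$ and $(H_2)$. For large $n$, there is an estimator $g_n$ in model (1.1) such that*
$$\sup_{x\in[0,1]}\ \sup_{\Sigma_\beta,\,\mathcal E_n}E|g_n(x)-g(x)|^r\le C\delta_n^r.$$
*If $(H_3)$ also holds, then for large $n$, every $x\in[0,1]$ and every estimator $g_n$,*
$$\sup_{\Sigma_\beta,\,\mathcal E_n}E|g_n(x)-g(x)|^r\ge c\delta_n^r.$$
*Here $C$ depends only on $\beta,r$, and $c>0$ only on $\beta,r,k$.*

THEOREM 3.2. *Under $(H_1)$–$(H_3)$, for large $n$,*
$$c(\delta_n^*)^r\le\inf_{g_n}\ \sup_{\Sigma_\beta,\,\mathcal E_n}E\sup_{x\in[0,1]}|g_n(x)-g(x)|^r\le C(\delta_n^*)^r.$$
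*The constants depend on the same parameters as in Theorem 3.1. The upper bound does not require $(H_3)$.*

For constant regression functions there is a finite-sample version, which also gives the dependence on the confidence level.

THEOREM 3.3. *Let $Y_i=\theta+\varepsilon_i$, with $F$ continuous, and let $t>0$ and $0<\alpha\le1/16$. There is an absolute $C$, and for each $k$ a constant $c>0$, such that the following hold.*

*(i) If $nD(t)\ge Cm\log(M/\alpha)$, then some estimator satisfies $P(|\theta_n-\theta|>t)\le\alpha$ for all $\theta$ and all laws in $\mathcal E_n$.*

*(ii) If $(H_3)$ holds, $D(t)\le c$ and $nD(t)\le cm\log(M/\alpha)$, then every estimator satisfies $P(|\theta_n-\theta|\ge t/2)\ge\alpha$ for some $\theta\in\{0,t\}$ and some law in $\mathcal E_n$.*

The constant in (ii) must depend on $k$. If $F$ is uniform on $\bigcup_{j=1}^K[4j,4j+\frac12]$, then $D(1)\le4/K$, yet one observation distinguishes $\theta=0$ from $\theta=1$ without error.

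As a first application, we identify when the classical rate is optimal. Let $f$ be the density of $F$, and let $f_j$ be its essential supremum on $\{F\le2^{-j}\}\cup\{F\ge1-2^{-j}\}$. Put $\mathcal I=\sum_j2^jf_j^2$.

COROLLARY 3.1. *Assume $(H_1)$–$(H_3)$ and put $e_n=(m\log(eM)/n)^{\beta/(2\beta+1)}$. Then $\delta_n\asymp e_n$ if $\mathcal I<\infty$, and $\delta_n=o(e_n)$ if $\mathcal I=\infty$.*

*Suppose also that $\mathcal I<\infty$, $m$ and $M$ are fixed, $\beta\le1$, $r\le2$, and $F$ has mean zero and finite variance. Then the nearest neighbor estimator with $\lfloor n^{2\beta/(2\beta+1)}\rfloor$ neighbors attains the rate of Theorem 3.1.*

The condition $\mathcal I<\infty$ permits interior discontinuities. The next result gives three examples.

COROLLARY 3.2. *For fixed $m$ and $M$, the minimax rates are as follows. In each case $\delta_n^*$ is obtained by replacing $n$ with $n/\log n$.*

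| | Error density | Order of $D(t)$ | Order of $\delta_n$ |
|---|---|---|---|
| (a) | $\propto x^{\gamma-1}e^{-x}I(x>0)$, $0<\gamma<2$ | $t^\gamma$ | $n^{-\beta/(\gamma\beta+1)}$ |
| (b) | $\propto\lvert x\rvert^{\gamma-1}e^{-\lvert x\rvert}$, $0<\gamma<1$ | $t^{2\gamma}$ | $n^{-\beta/(2\gamma\beta+1)}$ |
| (c) | $\frac14e^xI(x<0)+\frac34e^{-x}I(x>0)$ | $t^2$ | $n^{-\beta/(2\beta+1)}$ |

In (a), the singularity is at an end of the support, and the exponent is the one known for independent errors (Jirak et al., 2014). In (b) and (c) it is interior, and independent errors allow a polynomially faster rate.

PROPOSITION 3.1. *Let $\beta\le1$, and let the errors be independent with density (b) or (c), taking $\gamma=1$ in case (c). Then some estimator satisfies*
$$\sup_x\sup_{\Sigma_\beta}E|g_n(x)-g(x)|^r=O\big((\log n/n)^{r\beta/(\gamma\beta+1)}\big).$$

For example, take a Lipschitz regression function and density (c). Independence permits the rate $(\log n/n)^{1/2}$. Over NOD errors with the same marginals, no estimator improves on $n^{-1/3}$.

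## 4. Proofs of the main results

*Proof of the upper bounds in Theorems 3.1 and 3.2.* We first construct an estimator for one scale $t\le1$. Put $h=t^{1/\beta}$, and let $B\subset[0,1]$ be an interval of length $h$. There is a polynomial $p_g$ of degree at most $\ell$ with $\|g-p_g\|_B\le t$, where $\|\cdot\|_B$ is the supremum norm on $B$.

Let $z_0,\dots,z_\ell$ be the midpoints of $\ell+1$ equal parts of $B$. Let $B_l$ be the interval of length $\xi h$ centered at $z_l$, where $\xi\le1/(\ell+1)$. By equivalence of norms, there is $A=A(\beta)$ such that every polynomial $p$ of degree at most $\ell$ satisfies
$$\|p\|_B\le A\max_l|p(z_l)|,\qquad\sup_{B_l}|p-p(z_l)|\le A\xi\|p\|_B.$$
Fix $\xi=\xi(\beta)$ with $A^2\xi\le\frac12$, and suppose for now that $n\xi h\ge2$. Each $B_l$ then contains at least $n\xi h/2$ design points.

Let $T_l(p)$ be the statistic of Lemma 2.2 applied to the residuals $Y_i-p(i/n)$ with $i/n\in B_l$. Outside an event of probability $CMe^{-c\Lambda(t)}$, all $\ell+1$ statistics, when applied to the errors themselves, are at most $t$ in absolute value. Monotonicity and equivariance then give, simultaneously for all $p$,
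$$|T_l(p)-(p_g-p)(z_l)|\le2t+A\xi\|p_g-p\|_B.\tag{4.1}$$

Enumerate the polynomials of degree at most $\ell$ with rational coefficients. Let $\hat p$ be the first with $\max_l|T_l(\hat p)|\le3t$, or zero if there is none. When (4.1) holds, such a polynomial exists, and
$$\|p_g-\hat p\|_B\le5At+\tfrac12\|p_g-\hat p\|_B.$$
Thus $\|\hat p-g\|_B\le C_1t$, with $C_1=10A+1$.

Cover $[0,1]$ by at most $2/h$ such intervals, and use one of the resulting polynomials at each point. This gives an estimator $\hat g_t$ with
$$P(|\hat g_t(x)-g(x)|>C_1t)\le CMe^{-c\Lambda(t)},\qquad P(\|\hat g_t-g\|_\infty>C_1t)\le Ct^{-1/\beta}Me^{-c\Lambda(t)}.\tag{4.2}$$
If $n\xi h<2$, put $\hat g_t=0$. Then $\Lambda(t)\le2/\xi$, and (4.2) is trivial after enlarging $C$. For $t>1$ also put $\hat g_t=0$; its error never exceeds $C_1t$.

To combine scales, let $t_j=2^jK\delta$ for $j\ge0$. Here $\delta=\delta_n$ for Theorem 3.1 and $\delta=\delta_n^*$ for Theorem 3.2. We have $\Lambda(t_j)\ge(2^jK)^{1/\beta}\Lambda(\delta)$. By (3.1), if $K=K(\beta)$ is large, the relevant probability in (4.2) at $t=t_j$ is at most $C\exp(-2^{j/\beta})$.

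Define $g_n(x)=\hat g_{t_j}(x)$ for the least $j$ such that
$$|\hat g_{t_j}(x)-\hat g_{t_{j'}}(x)|\le2C_1t_{j'}\quad\text{for all }j'\ge j.$$
If $|\hat g_{t_j}(x)-g(x)|\le C_1t_j$ for all $j\ge j_0$, then the selected index is at most $j_0$, and $|g_n(x)-g(x)|\le3C_1t_{j_0}$. So the relevant error exceeds $3C_1t_{j_0}$ with probability at most $C\sum_{j\ge j_0}\exp(-2^{j/\beta})$. Summing over $j_0$ bounds its $r$-th moment by $C\delta^r$. □

*Proof of the lower bound in Theorem 3.1.* Choose a smooth $\phi$ supported in $(-\frac12,\frac12)$, with $0\le\phi\le1$ and $\phi(0)>0$. Scale it down so that, for $h\le1$, every sum of functions $h^\beta\phi((\cdot-z)/h)$ with centers at least $h$ apart belongs to $\Sigma_\beta$.

Put $t=a\delta_n$, where $a\le1$ will be chosen below, and $h=t^{1/\beta}$. Compare $g_0=0$ with $g_1=t\phi((\cdot-x)/h)$. They differ only on a window containing $s\le nh+1$ design points. For every $J\ge1$,
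$$\Big(\frac s{mJ}+1\Big)D(t)\le\frac{\Lambda(t)}J+2D(t).\tag{4.3}$$

Take $J=\max(1,\lfloor\log_8M\rfloor)$, so that $\log(eM)\le CJ$. Since $\Lambda(t)\le a^{1/\beta}\log(eM)$ and $D(t)\to0$, condition (2.8) holds for a suitable $a=a(\beta,k)$ and large $n$.

Use Lemma 2.5(b), with $d_i=g_1(i/n)$, for the observations in the window, and use independent errors outside it. Translations preserve the $m$-END property, so both error laws belong to $\mathcal E_n$. The two laws of the data have a common part of mass at least $1/8$. Under one of them, any estimator therefore errs at $x$ by at least $t\phi(0)/2$ with probability at least $1/16$. □

*Proof of the lower bound in Theorem 3.2.* If $\log(eM)\ge\log(1/\delta_n^*)$, then
$$\Lambda(\delta_n^*)\le2\log(eM)\le\Lambda(2^\beta\delta_n).$$
Hence $\delta_n^*\le2^\beta\delta_n$, and Theorem 3.1 suffices.

Otherwise $\Lambda(\delta_n^*)\le2\log(1/\delta_n^*)$. Put
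$$t=a\delta_n^*,\qquad h=t^{1/\beta},\qquad J=\big\lceil\beta^{-1}\log_8(1/\delta_n^*)\big\rceil.$$
By (4.3), condition (2.8) again holds for a suitable $a=a(\beta,k)\le1$ and large $n$. Moreover, $8^{-J}\ge h/8$.

Take $\lfloor1/h\rfloor$ disjoint windows of length $h$, with centers $z_l$. Let
$$g=\sum_l\sigma_l\,t\,\phi((\cdot-z_l)/h),$$
where the $\sigma_l$ are independent and uniform on $\{0,1\}$. Given $\sigma$, generate the observations in window $l$ from the law $\mu_{\sigma_l}$ of Lemma 2.5(a). Do this independently across windows, and use independent errors elsewhere. For every $\sigma$ the errors are $m$-END with constant one.

The posterior law of $\sigma$ factorizes. Hence any procedure recovers all the $\sigma_l$ with probability at most
$$\big(1-\tfrac12\,8^{-J}\big)^{\lfloor1/h\rfloor}\le e^{-1/32}.$$
An estimator with uniform error below $t\phi(0)/2$ would recover them all. Its maximal risk is therefore at least $(1-e^{-1/32})(t\phi(0)/2)^r$. □

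*Proof of Theorem 3.3.* Part (i) follows from Lemma 2.2 with $\theta_n=T(Y)$.

For (ii), apply Lemma 2.5 with $s=n$ and $d_i=t$. If $M\ge1/\alpha$, use part (b) with $J=\lfloor\log_8M\rfloor$. Otherwise use part (a) with $J=\lfloor\log_8(1/(2\alpha))\rfloor$. In both cases $J\ge1$ and $\log(M/\alpha)\le CJ$, so (2.8) holds when $c$ is small. The two laws have a common part of mass at least $2\alpha$, which proves (ii). □

*Proof of Corollary 3.1.* We have $\kappa_j(t)\le tf_j$, and Lebesgue's differentiation theorem gives $\kappa_j(t)/t\to f_j$ as $t\downarrow0$. By Fatou's lemma and this upper bound, $D(t)/t^2\to\mathcal I$. The first assertion follows from (3.1).

With $N$ neighbors, the bias is $O((N/n)^\beta)$. Centered END variables satisfy $E(\sum X_i)^2\le C(M)\sum EX_i^2$ (Shen, 2011). Applying this to the $m$ residue classes, as in Xu et al. (2018), gives variance $O(1/N)$. The stated choice of $N$ and Jensen's inequality complete the proof. □

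*Proof of Corollary 3.2.* All three densities are unimodal. In (c), $f_j\le C2^{-j}$, so $\mathcal I<\infty$. In (b), $\kappa_1(t)\asymp t^\gamma$ and $\kappa_j(t)\le Ct2^{-j}$ for $j\ge2$.

In (a), the upper tails contribute $O(t^2)$ to $D(t)$. The concentration in the $j$-th lower tail is of order $2^{-j}\wedge t^\gamma$ when $\gamma\le1$, and of order $2^{-j}\wedge t2^{-j(1-1/\gamma)}$ when $1<\gamma<2$. In both cases the sum (1.2) has order $t^\gamma$. Solving (3.1) gives the rates. □

*Proof of Proposition 3.1.* Let $t=(A\log n/n)^{\beta/(\gamma\beta+1)}$. Use the $N\asymp nt^{1/\beta}$ observations within distance $t^{1/\beta}$ of $x$. For these, $|g(i/n)-g(x)|\le t$, and $Nt^\gamma\asymp A\log n$. Estimate $g(x)$ by maximizing the following statistic over $\theta\in t\mathbb Z\cap[-2,2]$.

In case (b), count the observations in $[\theta-3t,\theta+3t]$. The mean is at least $cNt^\gamma$ when $|\theta-g(x)|\le t$. It is at most $CK^{\gamma-1}Nt^\gamma$ when $|\theta-g(x)|>Kt$ and $K\ge8$.

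In case (c), take the count in $(\theta+2t,\theta+3t]$ minus the count in $(\theta-3t,\theta-2t]$. The mean is $(\frac12+o(1))Nt$ when $|\theta-g(x)|\le t$. It is $O(Nt^2)$ when $|\theta-g(x)|>4t$.

In each case, for a large fixed $K$, the means at near and far grid points differ by at least $cNt^\gamma$. Every statistic is a sum of independent terms bounded by one, with total variance $O(Nt^\gamma)$. There are $O(n)$ grid points. For large $A$, Bernstein's inequality and a union bound show that the maximizer is within $Kt$ of $g(x)$, except with probability $O(n^{-r})$. The error is always at most $3$, and $n^{-r}=O(t^r)$. □
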